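# Exact $L^p$ convergence rates for possibly unbounded densities in the bias and multiplicative censoring model

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a density in $B^s_{r,q}$ with $s>1/r$, observed under bias and multiplicative censoring, Hu, Xu, Li and Wang (J. Inequal. Appl. 2015:208) bounded the $L^p$ risk of a wavelet estimator by $(\ln n)^p(\ln n/n)^{\alpha p}$. We determine the minimax risk up to constants on the whole range $s>(1/r-1/p)_+$, $0<r,q\le\infty$, and attain it with one adaptive estimator. No density is assumed bounded, and the weight need not be continuous. In the sparse zone with $s<1/r$, the risk turns out to be of order $n^{-\alpha p}$: the logarithm usually attached to this zone disappears because densities are nonnegative. We also find the exact order of the risk under a constraint $f_X\le B$, uniformly in $B$, which shows how the logarithm fades as $B$ grows.

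**MSC:** 62G07; 42C40; 62G20

**Keywords:** multiplicative censoring; unbounded density; minimax rate; adaptive estimation; Besov space

## 1 Introduction and preliminary

### 1.1 Introductions

Data are often both selected with unequal probabilities and only partly observed. Abbaszadeh *et al.* [1] proposed a model combining these two effects. One observes

$$Z_i=U_iY_i,\quad i=1,\dots,n,$$

where all the variables $U_i,Y_i$ are independent, $U_i$ is uniform on $[0,1]$, and $Y_i$ has the density

$$f_Y(x)=\frac{\omega(x)f_X(x)}{\theta},\quad x\in[0,1],\qquad \theta=\int_0^1\omega f_X. \tag{1.1}$$

The weight $\omega$ is known, and the density $f_X$ is to be recovered. The choice $\omega\equiv1$ gives Vardi's multiplicative censoring [2]. That model has been treated by series expansions [3], wavelets [4], kernels [5] and the Mellin transform [6].

For a general weight, [1] gives $L^2$ rates. Hu *et al.* [7] pass to $1\le p<\infty$. Their Theorem 2.2 states that a thresholding estimator satisfies

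$$E\|\hat f^{\rm non}-f_X\|_p^p\lesssim(\ln n)^p\Big(\frac{\ln n}{n}\Big)^{\alpha p},\qquad \alpha:=\min\Big\{\frac{s}{2s+3},\frac{s-\frac1r+\frac1p}{2(s-\frac1r)+3}\Big\}, \tag{1.2}$$

on balls of $B^s_{r,q}$. They require $s>1/r$, $r,q\ge1$, bounded $f_X$ and $f_Z$, and a differentiable weight. They give no lower bound.

Related models suggest what to expect when $s>1/r$. There should be a dense zone without a logarithm, a sparse zone where $n$ is replaced by $n/\ln n$, and a further logarithm on their common boundary [8–10]. Less is known when $s<1/r$, where Besov balls contain unbounded functions. For direct observations, Goldenshluger and Lepski [11] treat bounded densities in this range, and Sart [12] gives near-minimax results for unbounded ones.

The closest work on indirect observations is that of Lepski and Willer [13, 14] on additive deconvolution. In dimension one, with degree of ill-posedness one, their lower bound in the sparse zone is $(\ln n/n)^{\alpha p}$, including when $1/r-1/p<s<1/r$. Their class allows the unknown function to change sign. For densities with a fixed upper bound, they obtain the rate $(\ln n/n)^{sr/3}$ in the same range.

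We find the exact order of the minimax risk in model (1.1). The main new fact is that, for densities, the sparse rate $(\ln n/n)^{\alpha p}$ can be beaten when $s<1/r$. The correct order is $n^{-\alpha p}$, and it is attainable without knowing the smoothness. The reason is that a large oscillation of a nonnegative function forces mass into every interval containing it. This mass is visible at coarser scales, where the noise is smaller, so only a few locations need to be searched. We also obtain the rate for every bound on $\|f_X\|_\infty$ between a constant and infinity. To our knowledge, neither result has appeared before.

The notation is fixed in Section 1.2. Section 2 contains the estimator and two theorems. The auxiliary results are collected in Section 3, and the theorems are proved in Section 4.

### 1.2 Some preparations

Fix an integer $m\ge1$. Let $\varphi,\psi\in C^m(\mathbb R)$ be a Daubechies scaling function and wavelet, supported in $[0,R]$ with $R\in\mathbb N$, such that $\psi$ is orthogonal to polynomials of degree less than $m$. Put $\Psi_{-1,k}=\varphi(\cdot-k)$ and $\Psi_{i,k}=\psi(2^i\cdot-k)$ for $i\ge0$. Throughout,

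$$\tau:=\frac1r-s .$$

For $0<r,q\le\infty$ and $(1/r-1)_+<s<m$, the space $B^s_{r,q}(\mathbb R)$ consists of the functions $F=\sum_{i\ge-1}\sum_kc_{i,k}\Psi_{i,k}$ with

$$\|F\|_{B^s_{r,q}}:=\big\|\big(2^{-i\tau}\|c_{i,\cdot}\|_r\big)_{i\ge-1}\big\|_q<\infty. \tag{1.3}$$

The series converges locally in $L^1$, and (1.3) is equivalent to the usual (quasi-)norms [15, 16].

We write $A\lesssim A'$ for $A\le CA'$, and $A\sim A'$ when also $A'\lesssim A$. The positive constants $c,C$ may depend on the fixed parameters. They never depend on $n$, on the level $j$, on $f_X$ or on the bound $B$ introduced below. The sample size is assumed large, in the same uniform sense. Function norms $\|\cdot\|_p$ are taken on $[0,1]$.

Since $\omega$ will not be differentiable, we use local polynomial projections in place of wavelet coefficients. Suppose that $0<\omega_0\le\omega\le\omega_1$. Let $\mathcal I_j$ be the family of dyadic subintervals of $I_0=[0,1)$ of length $2^{-j}$. For $I\in\mathcal I_j$, let $I^{(\ell)}\in\mathcal I_{j-\ell}$ be its ancestor. If $x_I$ is the left end of $I$ and $t=2^j(x-x_I)$, set $\zeta_I(x)=(t(1-t))_+$.

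Let $\pi_{I,1},\dots,\pi_{I,m}$ be a basis of the polynomials of degree less than $m$, orthonormal for

$$\langle h_1,h_2\rangle_I=|I|^{-1}\int_Ih_1h_2\,\zeta_I\,\omega .$$

Rescaling and the equivalence of norms in finite dimension give

$$|\pi_{I,l}|\le C,\qquad|\pi_{I,l}'|\le C2^j\quad\text{on }I, \tag{1.4}$$

with $C=C(m,\omega_0)$. Define

$$\Pi_Ih=\sum_{l=1}^m\langle h,\pi_{I,l}\rangle_I\,\pi_{I,l},\qquad d_I(h)=(\Pi_Ih-\Pi_{I^{(1)}}h)1_I\quad(j\ge1).$$

The linear map $d_I$ annihilates polynomials of degree less than $m$. By (1.4),

$$\|d_I(h)\|_\infty\le C_12^j\int_{I^{(1)}}|h|\,\omega. \tag{1.5}$$

## 2 Main results

We write $f$ for $f_X$ and use two assumptions.

(A1) The weight $\omega$ is measurable, and $0<\omega_0\le\omega\le\omega_1<\infty$ on $[0,1]$.

(A2) The density $f$ belongs to $\mathcal F(H)$, the set of probability densities on $[0,1]$ that are restrictions of some $F$ with $\|F\|_{B^s_{r,q}}\le H$. Here

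$$1\le p<\infty,\qquad 0<r,q\le\infty,\qquad (1/r-1/p)_+<s<m.$$

In particular, $\tau<1/p\le1$. For $3\le B\le\infty$, put $\mathcal F(H,B)=\{f\in\mathcal F(H):\|f\|_\infty\le B\}$.

We first estimate $g:=f/\theta$. Split the sample into two parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, with empirical means $\mathbb E_1$ and $\mathbb E_2$. For a Lipschitz function $\phi$, put $D\phi(x)=\phi(x)+x\phi'(x)$. Let $J$ be the largest integer with $2^J\le n/\ln n$, and let

$$\sigma_j=2^{3j/2}n^{-1/2},\qquad\varepsilon_j=2^{-j}\sigma_j=(2^j/n)^{1/2}.$$

The first part of the sample gives

$$\hat\Pi_I=|I|^{-1}\sum_{l=1}^m\mathbb E_1\big[D(\zeta_I\pi_{I,l})\big]\pi_{I,l},\qquad\hat d_I=(\hat\Pi_I-\hat\Pi_{I^{(1)}})1_I .$$

At each level $1\le j\le J$, intervals are then selected in two steps.

*Screening.* For a dyadic interval $K$, let $\chi_K(x)=(1-\operatorname{dist}(x,K)/|K|)_+$ and $\hat\mu_K=\mathbb E_2[D\chi_K]$. Call the level $j$ *screened* if $\sigma_j>(\ln n)^3$, and in that case put

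$$S_j=\{I\in\mathcal I_j:\ \hat\mu_{I^{(\ell)}}\ge\varepsilon_j\text{ for all }1\le\ell\le j\}. \tag{2.1}$$

At the other levels, put $S_j=\mathcal I_j$. Let $M_j$ be the cardinality of $S_j$.

*Thresholding.* Arrange the numbers $y_I=\|\hat d_I\|_\infty$, $I\in S_j$, as $y_{(1)}\ge y_{(2)}\ge\cdots$. For a constant $\kappa$, set

$$t_k=\kappa\sigma_j\sqrt{\ln(eM_j/k)},\qquad\hat k=\max\{1\le k\le M_j:y_{(k)}\ge t_k\}, \tag{2.2}$$

with $\max\emptyset=0$. Let $T_j$ consist of the $\hat k$ intervals of $S_j$ with the largest $y_I$.

The estimator is

$$\hat f=\hat\theta\hat g,\qquad\hat g=\hat\Pi_{I_0}+\sum_{j=1}^J\sum_{I\in T_j}\hat d_I, \tag{2.3}$$

where $1/\hat\theta$ is the point of $[1/\omega_1,1/\omega_0]$ nearest to $\int_0^1\hat g$.

**Remark 2.1** The construction uses none of $s,r,q,H,B$. The operator $D$ is the usual inversion device for this model [1, 4, 5]. Rule (2.2) is of the false discovery rate type studied by Abramovich *et al.* [17], and related penalties are applied to inverse problems in [10]. Selection along a dyadic tree is also an established idea; see, for example, [18]. The new step is (2.1), where the *masses* of all ancestors are compared with the noise level of the descendant. The number of survivors then sets the thresholds.

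Define

$$\gamma:=p-\frac{r(2s+3)}3 .$$

The minimum in (1.2) equals $s/(2s+3)$ when $\gamma\le0$, and $(1/p-\tau)/(3-2\tau)$ when $\gamma\ge0$. In the theorems, $\kappa_0$ depends only on $p,m,\omega_0$, while $H_0$ depends only on $s,r,q$ and the wavelet. The infima run over all estimators.

**Theorem 2.1** *Assume* (A1) *and* (A2), *and fix $\kappa\ge\kappa_0$ and $H\ge H_0$. Then*

$$\inf_{\tilde f}\sup_{f\in\mathcal F(H)}E\|\tilde f-f\|_p^p\sim\sup_{f\in\mathcal F(H)}E\|\hat f-f\|_p^p\sim
\begin{cases}
n^{-\alpha p},&\gamma<0,\\[2pt]
(\ln n)^{(1-r/q)_+}\big(\frac{\ln n}n\big)^{\alpha p},&\gamma=0,\\[2pt]
\big(\frac{\ln n}n\big)^{\alpha p},&\gamma>0,\ s\ge1/r,\\[2pt]
n^{-\alpha p},&\gamma>0,\ s<1/r.
\end{cases}$$

**Remark 2.2** Under the hypotheses of [7], the first three lines improve (1.2) by the factors $(\ln n)^{p+\alpha p}$, $(\ln n)^{p-(1-r/q)_+}$ and $(\ln n)^p$. These lines have the form suggested by [8–10]. Their lower bounds use uniformly bounded densities supported in a fixed compact subset of $(0,1)$, so they also apply to the class of [7] when its defining constants are large enough. The upper bounds hold for every $H$ by inclusion.

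**Remark 2.3** The fourth line depends on nonnegativity: it fails for signed $f$, as Remark 4.1 shows. The restriction $s>1/r-1/p$ cannot be relaxed, by Remark 4.2.

**Remark 2.4** All four cases occur for $p=2$ and $r=1$. The risk has order $n^{-(2s-1)/(2s+1)}$ for $\frac12<s<1$, and $(\ln n/n)^{(2s-1)/(2s+1)}$ for $1\le s<\frac32$. The value $s=\frac32$ is critical, and the order is $n^{-2s/(2s+3)}$ beyond it.

The next theorem refines the fourth line. For $\tau>0$, put

$$B_n=n^{\tau/(3-2\tau)},\qquad b=\min\{1,B/B_n\}.$$

**Theorem 2.2** *In the setting of Theorem* 2.1, *let $\gamma>0$ and $s<1/r$. Then, uniformly in $3\le B\le\infty$,*

$$\inf_{\tilde f}\sup_{f\in\mathcal F(H,B)}E\|\tilde f-f\|_p^p\sim\sup_{f\in\mathcal F(H,B)}E\|\hat f-f\|_p^p\sim n^{-\alpha p}\,b^\gamma\Big(\ln\frac eb\Big)^{sr/3}.$$

**Remark 2.5** For $B\le B_n$, the rate equals

$$B^{\gamma}\Big(\frac{\ln(eB_n/B)}{n}\Big)^{sr/3}.$$

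For fixed $B$ this has order $(\ln n/n)^{sr/3}$, in agreement with the deconvolution result of [14]. For $B=B_n/\ln n$, the logarithm becomes $\ln\ln n$. It is absent once $B\gtrsim B_n$.

## 3 Lemmas

Assume (A1) and (A2), and write

$$d_I=d_I(g),\qquad d_j=\sum_{I\in\mathcal I_j}d_I,\qquad\beta_I=\|d_I\|_\infty,\qquad z_I=\|\hat d_I-d_I\|_\infty .$$

Note that $\omega_0\le\theta\le\omega_1$, and that $1/\varepsilon_j\ge\sqrt{\ln n}$ for $j\le J$.

**Lemma 3.1** *The following hold uniformly over $\mathcal F(H)$.*

(i) *$\|(\beta_I)_{I\in\mathcal I_j}\|_r\le a_j2^{j\tau}$ for a sequence with $\|a\|_q\lesssim1$.*

(ii) *$\|d_j\|_p\lesssim2^{-js'}$, where $s'=\min\{s,1/p-\tau\}>\alpha$. Moreover, $g=\Pi_{I_0}g+\sum_{j\ge1}d_j$ in $L^p$, and $\|g\|_p\lesssim1$.*

(iii) *For measurable $\Delta\subset[0,1]$, one has $\int_\Delta g\lesssim|\Delta|^{1-\tau}$ if $\tau>0$, and $\int_\Delta g\lesssim|\Delta|\ln(e/|\Delta|)$ if $\tau\le0$.*

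*Proof* Extend $g$ to $F=\sum_iF_i$, where $F_i=\sum_kc_{i,k}\Psi_{i,k}$ and the numbers $\bar a_i=2^{-i\tau}\|c_{i,\cdot}\|_r$ satisfy $\|\bar a\|_q\lesssim1$. Let $N_{i,j}$ be the $l^r$ norm of $(\|d_I(F_i)\|_\infty)_{I\in\mathcal I_j}$. Put $v=\max\{r,1\}$, so that $1/v>\tau$.

If $i\le j$, Taylor's formula and (1.5) give $\|d_I(\Psi_{i,k})\|_\infty\lesssim2^{-(j-i)m}$. This term is nonzero for $O(1)$ indices $k$ given $I$, and for $O(2^{j-i})$ intervals $I$ given $k$. Hence

$$2^{-j\tau}N_{i,j}\lesssim2^{-(j-i)(m-s)}\bar a_i .$$

If $i>j$, (1.5) gives $\|d_I(\Psi_{i,k})\|_\infty\lesssim2^{j-i}$, and the two counts are $O(2^{i-j})$ and $O(1)$. Use Hölder's inequality for $r\ge1$ and subadditivity of $x^r$ for $r<1$. This gives $N_{i,j}\lesssim2^{-(i-j)/v}\|c_{i,\cdot}\|_r$, that is,

$$2^{-j\tau}N_{i,j}\lesssim2^{-(i-j)(1/v-\tau)}\bar a_i .$$

Both bounds decay geometrically in $|i-j|$. The triangle inequality for $\|\cdot\|_r^{\min\{r,1\}}$ now gives (i) with $a_j=C\sup_i2^{-c|i-j|}\bar a_i$.

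By (i), $\|d_j\|_u\lesssim2^{j(\tau-1/u)}$ for $r\le u\le\infty$. If $p<r$, then $\|d_j\|_p\le\|d_j\|_r\lesssim2^{-js}$. So the series in (ii) converges in $L^p$, with bounded norm. Its partial sums are $\sum_{I\in\mathcal I_j}1_I\Pi_Ig$. These operators are uniformly bounded on $L^1$ and converge to the identity on continuous functions. Hence the limit is $g$. The inequality $s'>\alpha$ follows from $3-2\tau>1$.

If $\tau<0$, then $\sum_j\|d_j\|_\infty\lesssim1$ and (iii) follows. If $\tau\ge0$, Hölder's inequality gives

$$\int_\Delta|d_j|\lesssim|\Delta|\,2^{j\tau}\min\{1,(2^j|\Delta|)^{-1/v}\}.$$

Summing separately over $2^j\le1/|\Delta|$ and $2^j>1/|\Delta|$ proves (iii). □

The stochastic bounds rest on the following classical result [15].

**Bernstein's inequality** If $X_1,\dots,X_N$ are i.i.d. and centered, with $|X_i|\le A$, then for $x>0$,

$$P\Big\{\Big|\frac1N\sum_{i=1}^NX_i\Big|\ge x\Big\}\le2\exp\Big(-\frac{Nx^2}{2(EX_1^2+Ax/3)}\Big).$$

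**Lemma 3.2** *Let $j\ge0$ and $k\ge1$. Let $\phi$ be Lipschitz on $[0,1]$, with $|\phi|\le1$, $|\phi'|\le2^j$ and support of measure at most $k2^{-j}$. There is an absolute constant $c$ such that, for $\nu=1,2$ and $x>0$,*

$$P\Big\{\Big|\mathbb E_\nu[D\phi]-\int_0^1\phi\,\omega g\Big|\ge x\Big\}\le2\exp\big(-cn2^{-j}\min\{x^2/k,x\}\big).$$

*Proof* We have $E[D\phi(Z_1)\mid Y_1]=Y_1^{-1}\int_0^{Y_1}(x\phi(x))'\,dx=\phi(Y_1)$. Hence $ED\phi(Z_1)=\int\phi\,\omega g$. The density of $Z_1$ is

$$f_Z(x)=\int_x^1\frac{\omega(y)g(y)}y\,dy, \tag{3.1}$$

so $xf_Z(x)\le1$. Therefore $|D\phi|\le2^{j+1}$ and

$$E(D\phi(Z_1))^2\le2+2\int\phi'(x)^2x^2f_Z(x)\,dx\le4k2^j.$$

Apply Bernstein's inequality. □

In the next two lemmas, $1\le j\le J$, and $S\subset\mathcal I_j$ is a nonrandom set of $M\ge1$ intervals. A subscript $(k)$ denotes the $k$th largest value over $S$, and $L_k=\ln(eM/k)$.

**Lemma 3.3** *There are $c_1,c_2>0$ and $v_0\ge1$, depending only on $m,\omega_0$, such that*

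$$P\{z_{(k)}>t\sigma_j\}\le2(4m)^k\binom Mk\exp\big(-c_1k\min\{t^2,t\sqrt{\ln n}\}\big),\quad t>0, \tag{3.2}$$

*and $W:=\max_{k\le M}z_{(k)}/(\sigma_j\sqrt{L_k})$ satisfies $P\{W>v\}\le(eM)^{-c_2v}$ for $v\ge v_0$.*

*Proof* Put

$$\xi_{K,l}=|K|^{-1}\mathbb E_1[D(\zeta_K\pi_{K,l})]-\langle g,\pi_{K,l}\rangle_K.$$

By (1.4), $z_I\le C\max|\xi_{K,l}|$, where the maximum is over $K\in\{I,I^{(1)}\}$ and $l\le m$. If $z_{(k)}>t\sigma_j$, there are therefore $k$ intervals $I$, and for each of them a sign and a pair $(K_I,l_I)$, such that

$$\sum_I\pm\xi_{K_I,l_I}>kt\sigma_j/C .$$

There are at most $(4m)^k\binom Mk$ such choices. For a fixed choice, the sum equals $2^j(\mathbb E_1[D\phi]-\int\phi\,\omega g)$, where

$$\phi=\sum_I\pm\frac{|I|}{|K_I|}\zeta_{K_I}\pi_{K_I,l_I}.$$

Each point lies in at most two of the $K_I$. Thus a fixed multiple of $\phi$ satisfies Lemma 3.2 with $2k$ in place of $k$. Taking $x$ of order $kt\varepsilon_j$ there gives (3.2).

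Now $\binom Mk\le e^{kL_k}$ and $1\le L_k\le\ln n$. With $t=v\sqrt{L_k}$ and $v$ large, the right side of (3.2) is at most $\exp(-c_1vkL_k/2)$. Since $kL_k$ increases in $k$, we have $kL_k\ge\max\{k,L_1\}\ge(k+L_1)/2$. Summing over $k$ proves the second claim. □

**Lemma 3.4** *Apply rule* (2.2) *to $S$. Let $e_I=\hat d_I-d_I$ if $I$ is kept, and $e_I=-d_I$ otherwise. Then $\|e_I\|_\infty\le t_1+z_I$ for $I\in S$. If $\kappa\ge\kappa_0:=\max\{4v_0,16p/c_2\}$ and $0<u\le p$, then*

$$E\sum_{I\in S}\|e_I\|_\infty^u\lesssim\sum_{k=1}^M\min\{\beta_{(k)},t_k\}^u+\sigma_j^uM^{-2p}.$$

*Proof* We have $|y_I-\beta_I|\le z_I$, and a discarded interval has $y_I<t_1$. This proves the first claim.

Write $k'=\lceil k/2\rceil$. We use three elementary facts:

- $t_{k'}\le2t_k$.
- $\sum_{l\le k}t_l^u\lesssim kt_k^u$, because $L_l\le L_k(1+\ln(k/l))$.
- The $k$th largest term of a sum of two sequences is at most the sum of their $k'$th largest terms.

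Suppose first that $W\le\kappa/4$, so that $z_{(k)}\le t_k/4$ for every $k$. If $k=\hat k\ge1$, then

$$t_k\le y_{(k)}\le\beta_{(k')}+z_{(k')}\le\beta_{(k')}+t_k/2 .$$

Thus $\beta_{(l)}\ge t_k/2$ for $l\le k'$, and the kept intervals contribute at most

$$\sum_{l\le k}z_{(l)}^u\lesssim kt_k^u\lesssim\sum_{l\le k'}\min\{\beta_{(l)},t_l\}^u.$$

Among the discarded intervals, the $l$th largest $\beta_I$ is at most $\beta_{(l)}$. By maximality of $\hat k$, it is also at most

$$y_{(\hat k+l')}+z_{(l')}\le t_{\hat k+l'}+t_{l'}/4\le3t_l.$$

So the discarded intervals obey the required bound as well.

If $W>\kappa/4$, then $\|e_I\|_\infty\le5W\sigma_j\sqrt{L_1}$ for all $I\in S$. Lemma 3.3 gives $P\{W>v\}\le M^{-4p}e^{-c_2v}$ for $v\ge\kappa/4$. As $L_1\le M$, this event contributes at most

$$C\sigma_j^uM^{1+p/2}E\big[W^p1_{\{W>\kappa/4\}}\big]\lesssim\sigma_j^uM^{-2p}.\qquad\square$$

The next lemma is where nonnegativity removes the logarithm. For $\tau>0$, define $x_j=\sigma_j/B_n$ and $\eta=1-2\tau/3\in(0,1)$. The sequence $x_j$ is geometric, and

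$$2^j=n^{1/(3-2\tau)}x_j^{2/3},\qquad2^{j\tau}=B_nx_j^{2\tau/3},\qquad2^{j\tau}/\sigma_j=x_j^{-\eta}. \tag{3.3}$$

**Lemma 3.5** *Let $f\in\mathcal F(H,B)$ with $3\le B\le\infty$, and let $j\le J$ be a screened level.*

(i) *If $I\in\mathcal I_j$ and $t=\beta_I/\sigma_j$, then $P\{I\notin S_j\}\lesssim\exp(-c\min\{t^2,t\sqrt{\ln n}\})$.*

(ii) *If $\tau\le0$, then $EM_j\lesssim n\exp(-c\ln^2n)$.*

(iii) *If $\tau>0$, then $EM_j\lesssim x_j^{-\eta/\tau}\exp(-c(x_j/b)^\eta)$.*

*Proof* Let $\mu_K=\int_0^1\chi_K\,\omega g$. Lemma 3.2 at level $j-\ell$, with $k=3$, gives

$$P\{|\hat\mu_{I^{(\ell)}}-\mu_{I^{(\ell)}}|\ge v\varepsilon_j\}\le2\exp\big(-c2^\ell\min\{v^2,v\sqrt{\ln n}\}\big). \tag{3.4}$$

Since $g\ge0$, inequality (1.5) implies, for every $\ell\ge1$,

$$\mu_{I^{(\ell)}}\ge\int_{I^{(1)}}\omega g\ge\frac{2^{-j}\beta_I}{C_1}=\frac{t\varepsilon_j}{C_1}.$$

Claim (i) is trivial for $t<2C_1$. For $t\ge2C_1$, exclusion of $I$ forces one of the events in (3.4) with $v=t/(2C_1)$. Summing over $\ell$ proves (i).

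Call a dyadic interval $K$ *heavy* if $\mu_K>\varepsilon_j/2$. The root $I_0$ is heavy, since $\mu_{I_0}=1$. Let $\ell(I)$ be the least $\ell\ge1$ for which $I^{(\ell)}$ is heavy. Then

$$P\{I\in S_j\}\lesssim\exp(-c2^{\ell(I)}). \tag{3.5}$$

For $\ell(I)=1$ this is trivial. Otherwise it follows from (3.4) with $\ell=\ell(I)-1$ and $v=1/2$.

Suppose $\tau\le0$. By Lemma 3.1(iii), a heavy interval of level $j-\ell$ satisfies $\varepsilon_j\lesssim2^{\ell-j}\ln n$. Thus $2^\ell\gtrsim\sigma_j/\ln n\ge\ln^2n$, and (3.5) gives (ii).

Suppose $\tau>0$, and let $N_\ell$ be the number of heavy intervals of level $j-\ell$. The corresponding functions $\chi_K$ have sum at most $3$, supported on a set of measure at most $3N_\ell2^{\ell-j}$. Lemma 3.1(iii) gives $N_\ell\varepsilon_j\lesssim(N_\ell2^{\ell-j})^{1-\tau}$. By (3.3),

$$N_\ell\lesssim(2^\ell x_j^{-\eta})^{1/\tau}. \tag{3.6}$$

We claim that $N_\ell\ge1$ implies $2^\ell\gtrsim(x_j/b)^\eta$. For $b=1$ this follows from (3.6). For $b<1$, a heavy interval satisfies $\varepsilon_j\lesssim B2^{\ell-j}$. Hence $2^\ell\gtrsim x_j/b$, and the claim follows from $2^\ell\ge2^{\ell\eta}$.

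Each interval of level $j-\ell$ has $2^\ell$ descendants in $\mathcal I_j$. Therefore

$$EM_j\lesssim\sum_\ell2^\ell e^{-c2^\ell}N_\ell\lesssim x_j^{-\eta/\tau}\sum_{\ell\ge1:\ 2^\ell\gtrsim(x_j/b)^\eta}2^{\ell(1+1/\tau)}e^{-c2^\ell},$$

which proves (iii). □

For the lower bounds we need a standard tool from testing theory [19].

**Fano's inequality** Let $P_0,\dots,P_M$ be probability measures with $M\ge4$ and Kullback divergences ${\rm KL}(P_i,P_0)\le\frac14\ln M$. Then every test among $P_1,\dots,P_M$ has average error probability at least $1/4$.

Fix a $C^\infty$ density $f_*$ with compact support in $(0,1)$, such that $f_*\le2$ everywhere and $f_*\ge1$ on $[\frac14,\frac34]$. A *cell* of level $j$ is an interval $\Gamma=2^{-j}[k,k+4R]\subset[\frac14,\frac12]$ with $k\in\mathbb Z$. The span of $\Psi_{j,k+iR}$, $0\le i\le3$, has dimension four. So it contains a function $h_\Gamma$ with

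$$\|h_\Gamma\|_\infty=1,\qquad\int h_\Gamma=\int\omega h_\Gamma=\int\frac{\omega(y)h_\Gamma(y)}y\,dy=0. \tag{3.7}$$

The four wavelets have nonoverlapping supports. Hence $\|h_\Gamma\|_p^p\sim2^{-j}$, and for $N$ nonoverlapping cells of level $j$,

$$\Big\|\sum_\Gamma h_\Gamma\Big\|_{B^s_{r,q}}\lesssim2^{-j\tau}N^{1/r}. \tag{3.8}$$

**Lemma 3.6** *There is $c_0>0$ with the following property. Let $f_0\ge f_*/2$ be a density on $[0,1]$. Partition a family of nonoverlapping cells into groups $\mathcal G_1,\dots,\mathcal G_N$, where $\mathcal G_\nu$ has at least four cells, all of level $j_\nu$. Suppose that $0<A_\nu\le f_0$ on the cells of $\mathcal G_\nu$, and that*

$$A_\nu\le c_0\sigma_{j_\nu}\sqrt{\ln|\mathcal G_\nu|}.$$

*Then the functions $f=f_0+\sum_\nu A_\nu h_{\Gamma_\nu}$, $\Gamma_\nu\in\mathcal G_\nu$, are densities, and over this family*

$$\inf_{\tilde f}\max_fE\|\tilde f-f\|_p^p\gtrsim\sum_{\nu=1}^NA_\nu^p2^{-j_\nu}.$$

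*Proof* These functions, and those obtained by omitting one term of the sum, are nonnegative. By (3.7), they are densities with a common value of $\theta$. They equal $f_0$ on $[\frac12,\frac34]$, so (3.1) gives $f_Z\ge\omega_0/(8\omega_1)$ on $[\frac14,\frac12]$.

Choose the $\Gamma_\nu$ independently and uniformly. Fix $\nu$ and condition on the other choices. By (3.1) and (3.7), omitting $A_\nu h_{\Gamma_\nu}$ changes $f_Z$ only on $\Gamma_\nu$, and there by at most $CA_\nu2^{-j_\nu}$. Bound the Kullback divergence of one observation by the $\chi^2$ divergence. The divergence between the two sample laws is then at most

$$CnA_\nu^22^{-3j_\nu}=CA_\nu^2/\sigma_{j_\nu}^2\le\tfrac14\ln|\mathcal G_\nu|$$

for small $c_0$.

On the union of the cells of $\mathcal G_\nu$, the candidates have mutual $L^p$ distances at least $cA_\nu2^{-j_\nu/p}$. Apply Fano's inequality to the test that picks the candidate nearest to $\tilde f$ on this union. It shows that the average of $E\int|\tilde f-f|^p$ over the union is at least $cA_\nu^p2^{-j_\nu}$. The unions do not overlap, so these bounds can be added. □

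## 4 Proofs

We begin with estimates common to both theorems. Since $\int g=1/\theta$, we have $|\hat\theta-\theta|\le\omega_1^2\|\hat g-g\|_1$. Together with $\|g\|_p\lesssim1$, this gives $\|\hat f-f\|_p\lesssim\|\hat g-g\|_p$.

Put $e_j=\sum_{I\in T_j}\hat d_I-d_j$, with $T_j=\emptyset$ for $j>J$. Lemma 3.2 at level $0$ gives $E\|\hat\Pi_{I_0}-\Pi_{I_0}g\|_p^p\lesssim n^{-p/2}$. By Lemma 3.1(ii),

$$E\|\hat f-f\|_p^p\lesssim n^{-p/2}+E\Big\|\sum_{j\ge1}e_j\Big\|_p^p. \tag{4.1}$$

Let $\beta_{j,1}\ge\beta_{j,2}\ge\cdots$ be the ordered values of $\beta_I$, $I\in\mathcal I_j$. For $j\le J$ and $0<u\le p$, define

$$V_j(u)=2^{-j}E\sum_{k=1}^{2^j}\min\Big\{\beta_{j,k},\ \sigma_j\sqrt{\ln(e+M_j/k)}\Big\}^u,\qquad Q_j=2^{-j}\sigma_j^pE\big[M_j^{-2p}1_{\{M_j\ge1\}}\big].$$

The set $S_j$ is independent of the $\hat d_I$, so Lemma 3.4 applies conditionally on it. For the intervals outside $S_j$, Lemma 3.5(i) gives $\beta_I^uP\{I\notin S_j\}\lesssim\min\{\beta_I,\sigma_j\}^u$. Hence

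$$E\|e_j\|_u^u\lesssim V_j(u)+\sigma_j^{u-p}Q_j. \tag{4.2}$$

We next show that

$$\sum_{j\le J}Q_j^{1/p}\lesssim n^{-\alpha}. \tag{4.3}$$

At an unscreened level, $M_j=2^j$ and $Q_j\le2^{-j}n^{-p/2}$. These levels contribute $O(n^{-1/2})$, and $\alpha<1/2$. If $\tau\le0$, the screened levels also contribute $O(n^{-1/2})$, by Lemma 3.5(ii).

If $\tau>0$, then (3.3) and $\alpha\le(1/p-\tau)/(3-2\tau)$ give

$$Q_j\le n^{-\alpha p}x_j^{p-2/3}\min\{1,EM_j\}. \tag{4.4}$$

At screened levels, Lemma 3.5(iii) implies $\min\{1,EM_j\}\lesssim\exp(-cx_j^\eta)$. Since $p>2/3$ and $x_j$ is geometric, (4.3) follows.

In the lower bounds, $\delta>0$ is a sufficiently small constant. Every density used will be a multiple of $f_*$, with coefficient at most one, plus a function of Besov norm $O(\delta)$. It therefore belongs to $\mathcal F(H_0)$, where $H_0$ is a fixed multiple of $1+\|f_*\|_{B^s_{r,q}}$.

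*Proof of Theorem 2.1* The fourth case is Theorem 2.2 with $B=\infty$, so we treat the first three. By Lemma 3.1(ii),

$$\sum_{j>J}\|e_j\|_p\lesssim(\ln n/n)^{s'}\lesssim n^{-\alpha}.$$

Thus only the levels $j\le J$ matter in (4.1). Put $\lambda_j=\sigma_j\sqrt{\ln n}$. When $\gamma\ge0$, we have $r<p$ and

$$\lambda_j^{p-r}2^{-jsr}=2^{3j\gamma/2}\Big(\frac{\ln n}n\Big)^{(p-r)/2}. \tag{4.5}$$

*Case $\gamma<0$.* Choose $v$ with $3p/(2s+3)<v<\min\{r,p\}$. Lemma 3.1(i) gives $\beta_{j,k}\lesssim2^{-js}(2^j/k)^{1/r}$. Using $\min\{x,y\}^p\le x^vy^{p-v}$ and $M_j\le2^j$, we obtain

$$V_j(p)\lesssim2^{-jsv}\sigma_j^{p-v}\,2^{-j}\sum_{k\le2^j}\Big(\frac{2^j}k\Big)^{v/r}\ln^{p/2}\Big(e+\frac{2^j}k\Big)\lesssim2^{-jsv}\sigma_j^{p-v}.$$

The same calculation with $v=0$ gives $V_j(p)\lesssim\sigma_j^p$. The first bound decreases geometrically in $j$ and the second increases. They meet where $\sigma_j=2^{-js}$. Hence $\sum_jV_j(p)^{1/p}\lesssim n^{-s/(2s+3)}$. Minkowski's inequality and (4.1)–(4.3) give the upper bound.

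For the lower bound, take $f_0=f_*$ and $2^j\sim n^{1/(2s+3)}$. Use $N\sim2^j$ groups of four cells, with amplitude $A=\delta2^{-js}\sim\delta\sigma_j$. By (3.8), the perturbation has norm $O(\delta)$. Lemma 3.6 gives a risk of at least $c2^{-jsp}\sim n^{-\alpha p}$.

*Case $\gamma=0$.* Here $(p-r)/2=\alpha p$. Let $\Omega$ be the event that $\|e_j\|_\infty\le C_2\lambda_j$ for all $j\le J$, where $C_2$ is a large constant.

On $I\in S_j$, the error is at most $\kappa\lambda_j+z_I$, and $z_I$ is controlled by (3.2) with $M=k=1$. On $I\notin S_j$, the error is $\beta_I$, and Lemma 3.5(i) applies whenever $\beta_I>C_2\lambda_j$. A union bound over at most $2n$ intervals gives $P(\Omega^c)\lesssim n^{-3p}$ for $C_2$ large enough. Since $\|e_j\|_\infty\lesssim2^{2j}$ always, $\Omega^c$ contributes $O(n^{-p})$ to the risk.

On $\Omega$ we use a pointwise splitting in the manner of Hedberg [20]. With $G(x)=\max_{j\le J}\lambda_j^{p-r}|e_j(x)|^r$,

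$$|e_j(x)|\le\min\{C_2\lambda_j,\ G(x)^{1/r}\lambda_j^{1-p/r}\}.$$

Splitting the sum at $\lambda_j=G(x)^{1/p}$ gives $(\sum_{j\le J}|e_j(x)|)^p\lesssim G(x)$. Lemma 3.1(i) gives $V_j(r)\le a_j^r2^{-jsr}$. So (4.2) with $u=r$, (4.3) and (4.5) yield

$$
\begin{aligned}
E\Big[1_\Omega\Big\|\sum_{j\le J}e_j\Big\|_p^p\Big]&\lesssim\sum_{j\le J}\lambda_j^{p-r}E\|e_j\|_r^r\\
&\lesssim\Big(\frac{\ln n}n\Big)^{\alpha p}\sum_{j\le J}a_j^r+(\ln n)^{\alpha p}\sum_{j\le J}Q_j\lesssim\Big(\frac{\ln n}n\Big)^{\alpha p}J^{(1-r/q)_+}.
\end{aligned}
$$

This is the upper bound.

For the lower bound, fix

$$\frac1{2s+3}<\nu_1<\nu_2<\min\Big\{\frac13,\frac1{3-2\tau}\Big\}.$$

Use all the levels with $n^{\nu_1}\le2^j\le n^{\nu_2}$ if $q>r$, and just one of them otherwise. Let $\Lambda$ be the number of levels used, so that $\Lambda\sim\ln n$ or $\Lambda=1$. Give each level its own subinterval of $[\frac14,\frac12]$ of length $1/(4\Lambda)$, and put

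$$N_j=\big\lfloor\Lambda^{-r/q}(2^{j\tau}/\lambda_j)^r\big\rfloor .$$

At these levels, for some $c>0$,

$$2^{j\tau}/\sigma_j=(n2^{-j(3-2\tau)})^{1/2}\ge n^c,\qquad2^{-j}(2^{j\tau}/\sigma_j)^r=(n2^{-j(2s+3)})^{r/2}\le n^{-c}.$$

Thus $1\le N_j\le2^jn^{-c}$, and the subinterval of level $j$ holds $N_j$ groups of at least $n^{c/2}$ cells each.

Take $f_0=f_*$ and amplitude $\delta\lambda_j$ at level $j$. This amplitude is at most $\delta$, because $\nu_2<1/3$. By (3.8), each level has norm $O(\delta\Lambda^{-1/q})$, so the total perturbation has norm $O(\delta)$. By Lemma 3.6 and (4.5), the risk is at least

$$c\sum_jN_j\lambda_j^p2^{-j}\sim\Lambda^{1-r/q}\Big(\frac{\ln n}n\Big)^{\alpha p}.$$

*Case $\gamma>0$, $\tau\le0$.* Lemma 3.1(i) and $M_j\le n$ give

$$V_j(p)\lesssim\min\{\lambda_j^{p-r}2^{-jsr},\ 2^{-j(1-\tau p)}\}.$$

The first term increases geometrically by (4.5), and the second decreases. They meet where $\lambda_j=2^{j\tau}$, that is, where $2^j=(n/\ln n)^{1/(3-2\tau)}$. Their common value is $(\ln n/n)^{\alpha p}$. The upper bound follows as in the first case.

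For the lower bound, take $2^j\sim(n/\ln n)^{1/(3-2\tau)}$ and $f_0=f_*$. Use a single group whose size is of order $2^j$, with $A=\delta2^{j\tau}\sim\delta\lambda_j$. Since $\tau\le0$, we have $A\le\delta\le f_0$ on the cells. Lemma 3.6 and (3.8) give a risk of at least $c2^{-j(1-\tau p)}\sim(\ln n/n)^{\alpha p}$. □

It remains to treat the range $s<1/r$ of the sparse zone.

*Proof of Theorem 2.2* Now $r<p$, $0<r\tau<1$ and $\alpha=(1/p-\tau)/(3-2\tau)$. Put

$$L=\ln(e/b),\qquad x_*=b/\sqrt L .$$

From (3.3) and $\gamma=p-r-2sr/3$,

$$\sigma_j^{p-r}2^{-jsr}=n^{-\alpha p}x_j^\gamma,\qquad B_n^{p-r}2^{-jsr}=n^{-\alpha p}x_j^{-2sr/3}. \tag{4.6}$$

*Upper bound.* Since $b\ge1/B_n$ and $sr<1$,

$$n^{-\alpha p}b^\gamma\ge n^{-\alpha p}B_n^{-\gamma}=n^{-sr/3}\ge n^{-p/2}.$$

So the first term of (4.1), and the $Q_j$ of the unscreened levels, are within the claimed bound.

At screened levels, insert $\min\{1,EM_j\}\le(EM_j)^{r\tau}$ in (4.4). Lemma 3.5(iii) and the identity $p-\frac23-r\eta=\gamma$ give

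$$Q_j\lesssim n^{-\alpha p}x_j^\gamma\exp(-c(x_j/b)^\eta).$$

Consequently,

$$\sum_{j\le J}Q_j^{1/p}\lesssim n^{-\alpha}b^{\gamma/p}. \tag{4.7}$$

Next, at every level $j\le J$,

$$E\ln^{(p-r)/2}(e+M_j)\lesssim\ln^{(p-r)/2}(e+1/x_j). \tag{4.8}$$

At screened levels this follows from Lemma 3.5(iii) and Jensen's inequality, since $\ln^{(p-r)/2}(C+x)$ is concave on $[0,\infty)$ for large $C$. At unscreened levels it follows from $M_j\le n$ and $1/x_j\ge B_n/\ln^3n$.

Lemma 3.1(i), (4.6) and (4.8) give

$$V_j(p)\lesssim n^{-\alpha p}x_j^\gamma\ln^{(p-r)/2}(e+1/x_j).$$

For $x_j\le x_*$, we have $\ln(e+1/x_j)\lesssim L(1+\ln(x_*/x_j))$. All such levels satisfy $j\le J$, because $x_*\le1$ and $x_J\to\infty$. Geometric summation yields

$$\Big(\sum_{x_j\le x_*}V_j(p)^{1/p}\Big)^p\lesssim n^{-\alpha p}x_*^\gamma L^{(p-r)/2}=n^{-\alpha p}b^\gamma L^{sr/3}. \tag{4.9}$$

For the remaining levels, put $\bar V_j=2^{-j}\sum_{I\in\mathcal I_j}\beta_I^p$. This bounds $V_j(p)$ when $j\le J$, and $\|e_j\|_p^p$ when $j>J$. By (1.5) and Lemma 3.1(i), $\beta_I\lesssim\min\{B,2^{j\tau}\}$. Hence (3.3) and (4.6) give

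$$\bar V_j\lesssim\min\{B,2^{j\tau}\}^{p-r}2^{-jsr}\le n^{-\alpha p}
\begin{cases}b^{p-r}x_j^{-2sr/3},&b<1,\\ x_j^{-2(1-\tau p)/3},&b=1.\end{cases}$$

Both expressions decrease geometrically, and $x_*=L=1$ when $b=1$. Therefore

$$\Big(\sum_{x_j>x_*}\bar V_j^{1/p}\Big)^p\lesssim n^{-\alpha p}b^\gamma L^{sr/3}. \tag{4.10}$$

Minkowski's inequality, with (4.1), (4.2), (4.7), (4.9) and (4.10), proves the upper bound.

*Lower bound.* The perturbations can now be tall, so we place them on a plateau to keep the functions nonnegative. Fix $\Phi\in C^\infty(\mathbb R)$ with $1_{[0,1]}\le\Phi\le1_{[-1,2]}$. For $0<w\le\frac14$, let $\Phi_w(x)=\Phi((x-\frac14)/w)$.

If $2^iw\le1$, then $\Phi_w$ has $O(1)$ nonzero coefficients $c_{i,k}$, each of size $O(2^iw)$. If $2^iw>1$, it has $O(2^iw)$ of them, each of size $O((2^iw)^{-m})$ by the vanishing moments. Thus

$$2^{-i\tau}\|c_{i,\cdot}\|_r\lesssim w^\tau\min\{(2^iw)^{1-\tau},(2^iw)^{s-m}\},\qquad\text{so}\qquad\|\Phi_w\|_{B^s_{r,q}}\lesssim w^\tau. \tag{4.11}$$

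Suppose first that $B\ge B_0$, where $B_0$ is a large constant. Put $\bar B=bB_n=\min\{B,B_n\}$, which is at least $B_0$ for large $n$. Choose $j$ with $x_j\sim x_*$, that is, with $\sigma_j\sqrt L\sim\bar B$. Since $L\lesssim\ln n$, we have $j\ge2$. By (3.3),

$$\rho:=2^{j\tau}/\bar B\sim b^{-\eta}L^{-\tau/3}.$$

In particular, $\rho\gtrsim1$ and $\ln(e+\rho)\sim L$.

Take $N=\lceil\rho^r\rceil$ groups of $M=4\lceil\rho^{1/\tau-r}\rceil$ cells of level $j$, laid side by side starting at $\frac14$. Since $1/\tau>r$, we have $\ln M\sim L$. The total length of the cells is

$$w=4RNM2^{-j}\sim\rho^{1/\tau}2^{-j}=\bar B^{-1/\tau}.$$

The constants here do not depend on $B_0$, so we can fix $B_0$ such that $w\le\frac14$. Set

$$A=\delta\bar B,\qquad f_0=\Big(1-A\int\Phi_w\Big)f_*+A\Phi_w. \tag{4.12}$$

We check the hypotheses of Lemma 3.6 and membership in the class.

- Since $Aw\lesssim\delta\bar B^{1-1/\tau}\le\delta$, the function $f_0$ is a density with $f_0\ge f_*/2$.
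- We have $f_0\ge A$ on every cell, and $A\sim\delta\sigma_j\sqrt{\ln M}$.
- By (4.11) and (3.8), the plateau and the perturbation have norms at most $CAw^\tau\lesssim\delta$ and $CA2^{-j\tau}N^{1/r}\lesssim\delta$.
- All the resulting densities are bounded by $2+2\delta\bar B\le B$.

By Lemma 3.6 and (4.6), the risk is at least

$$cNA^p2^{-j}\sim\bar B^{p-r}2^{-jsr}=n^{-\alpha p}b^{p-r}x_j^{-2sr/3}\sim n^{-\alpha p}b^\gamma L^{sr/3}.$$

Finally, if $3\le B<B_0$, use the family constructed for $B_0$, with $\delta\le1/(2B_0)$. Its members are bounded by $3$, and the rates for $B$ and $B_0$ differ by a bounded factor. □

**Remark 4.1** Let $\gamma>0$ and $0<\tau<1/p$. Suppose that $f$ may change sign, provided that (3.1) remains a probability density. This is the analogue of the class in [13, 14]. The functions $f_*+\delta2^{j\tau}h_\Gamma$ from the third case of Theorem 2.1 are then admissible, because they change $f_Z$ only on $\Gamma$, and there by $O(2^{j(\tau-1)})=o(1)$. The proof of Lemma 3.6 gives the lower bound $(\ln n/n)^{\alpha p}$. So the gain in the fourth case is due to the constraint $f\ge0$.

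**Remark 4.2** Let $0<s<m$ and $1/p\le\tau<1$. Use (4.12) with one group of four cells, $w=16R2^{-j}$ and $A=\delta2^{j\tau}$. For any $n$, the hypotheses of Lemma 3.6 hold when $j$ is large enough, and the densities lie in $\mathcal F(H_0)$. The minimax risk is then at least $c2^{j(\tau p-1)}\ge c$, so no estimator is uniformly consistent.
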